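# Orbits and Alpha-Equivalence for the General Bindings of Nominal Isabelle

Claude

*Autonomous unpublished manuscript*

**Abstract.** Urban and Kaliszyk extended Nominal Isabelle with term-constructors that bind lists or sets of atoms. Their central result concerns finitary, non-nested specifications with finitely supported arguments: alpha-equivalence is an equivalence relation, and the support of an alpha-equated term is its set of free atoms. We derive this from one lemma about orbits and one main induction, before any constructor is lifted to the quotient. The lemma also contains their theorem on the support of abstractions. We then obtain the lifted constructors and the strong induction principles. This last part assumes their restrictions on specifications, one of which we make explicit, and needs a correction to their auxiliary definitions for binding functions. Our proofs are not mechanised.

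## 1. Introduction

The type-schemes

$$\forall\{x\}.\;x\to y \qquad\qquad \forall\{x,z\}.\;x\to y$$

differ only in a vacuous binder, and one would like them to be equal. In a $\mathtt{let}$ with a pattern, on the other hand, both the number and the order of the bound variables matter. Urban and Kaliszyk [11] handle such cases with three binding modes, and with user-defined functions that say which atoms of a pattern are bound. From a specification they generate raw terms, a free-atom function $\mathit{fa}$ and a relation $\approx$. They prove that $\approx$ is an equivalence relation and that the class $[t]$ of every term satisfies

$$\mathit{supp}\,[t] \;=\; \mathit{fa}\;t. \tag{1.1}$$

This is Theorem 6.3 of [11]. It rests on their Theorem 3.5, about the support of abstractions, and leads to their strong induction principles.

The road to (1.1) in [11] is long. Separate inductions show that $\mathit{fa}$ is equivariant, that $\approx$ is equivariant, reflexive, symmetric and transitive, and that the auxiliary functions respect $\approx$. Next the constructors, their equality conditions and the induction principle are lifted to the quotient. A further induction gives finite support, and a last one gives (1.1).

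We shall see that it is easier to prove the equivalence and the support equation together. To a type-scheme, assign its set $S$ of free variables and the orbit of its body under the permutations that fix $S$ pointwise. For distinct $x,y,z$, both type-schemes above are assigned

$$\big(\{y\},\ \{\,a\to y \mid a\neq y\,\}\big).$$

We call this pair a *code*. Two type-schemes are alpha-equivalent exactly when their codes are equal, so symmetry and transitivity need no proof. The support of the code is $S$, because the first component is $S$ and the second is unchanged by every permutation fixing $S$. Finally, the construction can be iterated: if the body contains binders, we take the orbit of its code.

**Contributions:** We prove the two theorems of [11] at full strength, for all three modes and for shallow, deep and recursive binders (Theorems 3.5 and 6.1). Apart from the evident equivariance of binding functions, the whole chain leading to (1.1) becomes Lemma 3.4 and a single induction. This argument uses none of the restrictions (R1)–(R3) of Section 4, and applies to the definitions exactly as printed in [11]. Under these restrictions we also derive the lifted constructors and strong induction (Corollary 6.3 and Theorem 7.2). For that part the printed definitions must be corrected in one case, in which the constructors would otherwise not lift (Remark 5.1). No result from [11] or from the theory of nominal sets is assumed.

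## 2. A Short Review of Permutations and Support

We use the basic notions of nominal logic [6, 8]. There is an infinite set of *atoms* $a,b,\dots$ A *permutation* is a bijection on atoms that moves only finitely many of them, and $(a\;b)$ is the swapping of $a$ and $b$. We write everything for one sort of atoms. For several infinite sorts the proofs are the same, with permutations preserving sorts and new atoms chosen of the appropriate sort.

A *permutation set* is a set with an action $\pi\cdot x$ of the permutations. The action extends pointwise to tuples, lists and sets, and leaves constructor names unchanged. A function $f$ is *equivariant* if $f(\pi\cdot x)=\pi\cdot f\,x$. A relation $R$ is equivariant if $x\,R\,y$ implies $(\pi\cdot x)\,R\,(\pi\cdot y)$. The *support* of $x$ is

$$\mathit{supp}\;x \;=\; \{\,a \mid (a\;b)\cdot x\neq x \text{ for infinitely many } b\,\},$$

and atoms outside it are *fresh* for $x$. We need two properties:

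$$\mathit{supp}\,(\pi\cdot x)=\pi\cdot\mathit{supp}\;x,\qquad \mathit{supp}\,(x_1,\dots,x_k)=\mathit{supp}\;x_1\cup\dots\cup\mathit{supp}\;x_k. \tag{2.1}$$

The first holds because $(\pi a\;\,\pi b)=\pi\,(a\;b)\,\pi^{-1}$. The second holds because a swapping changes a tuple exactly when it changes one of the finitely many components.

For a set $S$ of atoms, let $\mathit{Fix}\,S$ be the group of permutations that fix every atom of $S$. Let $O_S(u)=\{\pi\cdot u\mid\pi\in\mathit{Fix}\,S\}$ be the orbit of $u$ under this group. As for any group action,

$$O_S(u)=O_S(u') \iff \pi\cdot u=u' \text{ for some } \pi\in\mathit{Fix}\,S. \tag{2.2}$$

Since $\sigma(\mathit{Fix}\,S)\sigma^{-1}=\mathit{Fix}\,(\sigma\cdot S)$, we also have

$$\sigma\cdot O_S(u)=O_{\sigma\cdot S}(\sigma\cdot u). \tag{2.3}$$

## 3. Abstractions and Their Codes

Let $X$ be a permutation set, $R$ a binary relation on $X$, and $\mathit{fa}$ a function from $X$ to finite sets of atoms. We consider pairs $(\mathit{as},x)$ with $x\in X$. In mode *list* the binder $\mathit{as}$ is a list of atoms. In modes *set* and *set+* it is a set of atoms, possibly infinite. In set operations a list stands for its set of elements.

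**Definition 3.1** (Alpha-Equivalence [11, Definitions 3.1–3.3]). For a mode $m$, we have $(\mathit{as},x)\approx_m^{R,\mathit{fa}}(\mathit{bs},y)$ if there is a permutation $\pi$ with

- (i) $\mathit{fa}\,x-\mathit{as}=\mathit{fa}\,y-\mathit{bs}$,
- (ii) $\pi\in\mathit{Fix}\,(\mathit{fa}\,x-\mathit{as})$,
- (iii) $(\pi\cdot x)\,R\,y$,
- (iv) $\pi\cdot\mathit{as}=\mathit{bs}$.

In mode *set+*, condition (iv) is omitted.

The next notion will be the entire hypothesis of our main induction.

**Definition 3.2** (Codes). A *code* for $(R,\mathit{fa})$ is an equivariant function $f$ from $X$ to some permutation set such that

$$x\,R\,y\iff f\,x=f\,y \qquad\text{and}\qquad \mathit{fa}\;x=\mathit{supp}\,(f\,x).$$

**Lemma 3.3.** *If $(R,\mathit{fa})$ has a code, then $R$ is an equivariant equivalence relation, $\mathit{fa}$ is equivariant and constant on $R$-classes, and the class of $x$ satisfies $\mathit{supp}\,[x]=\mathit{fa}\;x$.*

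*Proof.* The claims about $R$ and $\mathit{fa}$ are read off from Definition 3.2 and (2.1). Since $\pi\cdot[x]=[\pi\cdot x]$, a swapping fixes $[x]$ exactly when it fixes $f\,x$. So the two have the same support. ∎

Binding preserves the existence of codes.

**Lemma 3.4.** *Let $f$ be a code for $(R,\mathit{fa})$. Then the relation $\approx_m^{R,\mathit{fa}}$, together with the function $(\mathit{as},x)\mapsto\mathit{fa}\,x-\mathit{as}$, has the code*

$$g(\mathit{as},x)=\big(S,\;O_S(u)\big),\qquad S=\mathit{fa}\,x-\mathit{as},\qquad u=\begin{cases}(\mathit{as},\,f\,x)&\text{in modes list and set,}\\ f\,x&\text{in mode set+.}\end{cases}$$

*Proof.* Both $S$ and $u$ depend equivariantly on $(\mathit{as},x)$, so $g$ is equivariant by (2.3).

Let $S'$ and $u'$ belong to $(\mathit{bs},y)$. By (2.2), $g(\mathit{as},x)=g(\mathit{bs},y)$ means that $S=S'$ and that some $\pi\in\mathit{Fix}\,S$ satisfies $\pi\cdot u=u'$. Here $S=S'$ is (i), and $\pi\in\mathit{Fix}\,S$ is (ii). The equation $\pi\cdot f\,x=f\,y$ says $f(\pi\cdot x)=f\,y$, which is (iii). The other component of $\pi\cdot u=u'$, if present, is (iv).

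For the support, take any $b\notin S$; this excludes only finitely many atoms. If $a\in S$, then $(a\;b)$ changes $S$. If $a\notin S$, then $(a\;b)$ lies in $\mathit{Fix}\,S$ and so changes neither $S$ nor $O_S(u)$. Hence $\mathit{supp}\;g(\mathit{as},x)=S$. ∎

Write $[\mathit{as}]_m.x$ for the class of $(\mathit{as},x)$ under $\approx_m^{=,\mathit{supp}}$. The first theorem of [11] is the case where $f$ is the identity.

**Theorem 3.5** (Support of Abstractions). *On pairs with finitely supported body $x$, each relation $\approx_m^{=,\mathit{supp}}$ is an equivariant equivalence relation, and*

$$\mathit{supp}\,([\mathit{as}]_m.x)=\mathit{supp}\;x-\mathit{as}.$$

*Proof.* By (2.1), the finitely supported elements form a permutation set. On it the identity is a code for $(=,\mathit{supp})$. Apply Lemmas 3.4 and 3.3. ∎

Finiteness entered only in the last paragraph of the proof of Lemma 3.4. So the three relations are equivariant equivalences for arbitrary bodies as well.

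## 4. Specifying Term-Calculi

We recall the specifications of [11], whose syntax derives from the Ott-tool [9]. Our running example is

```
trm  = Var name
     | App trm trm
     | Lam x::name t::trm         binds x in t
     | Let as::assn t::trm        binds bn(as) in t
     | Let_rec as::assn t::trm    binds bn(as) in as t
assn = ANil
     | ACons name trm assn

bn(ANil) = []        bn(ACons a t as) = [a] @ bn(as)
```

In general, a *specification* declares finitely many mutually recursive types by their constructors, each with finitely many arguments. An argument is *recursive* if its type is one of the declared types. Otherwise it is *external*, and ranges over a given permutation set whose elements are finitely supported. As in [11], recursion is not nested.

Each constructor has finitely many *binding clauses*

$$\textbf{binds}_m\ \ b_1\dots b_p\ \ \textbf{in}\ \ d_1\dots d_q .$$

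The *bodies* $d_j$ are arguments of the constructor. A *shallow* binder $b_j$ is an argument that is an atom or, according to the mode, a list or finite set of atoms. A *deep* binder has the form $\mathit{bn}(z_i)$, where $z_i$ is a recursive argument and $\mathit{bn}$ is a binding function. A binder is *recursive* if its argument is also a body of the same clause.

A *binding function* has one equation $\mathit{bn}(C\,z_1\dots z_r)=\mathit{rhs}$ for each constructor $C$ of its type. The right-hand side is a possibly empty union, or concatenation, of singletons of atom arguments $z_i$ and of calls $\mathit{bn}'(z_i)$. We say that the arguments occurring in $\mathit{rhs}$ are *selected*.

The restrictions on specifications are as follows.

- **(R1)** An argument is a body of at most one clause. An argument used both as a body and in a binder occurs in only one clause.
- **(R2)** Within the clauses of a constructor, and within each equation, at most one binding function is applied to any argument.
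- **(R3)** An argument selected in an equation for $C$ occurs in no binding clause of $C$.

These are the restrictions of [11, Section 4], except that (R1) spells out one case left there to the principle that no occurrence is both bound and free. This is the case of a binder that is a body of a different clause, as in "$\mathit{Foo}\;x\;y\;t$, **binds** $x$ **in** $t$, **binds** $y$ **in** $x$". For $x\ne y$ the binder $x$ is then free and cannot be renamed, so strong induction would fail.

*Raw terms* are the elements of the free datatypes on the constructors. We write them as $C\,z$, where $z$ is the tuple of arguments, and put $\pi\cdot(C\,z)=C\,(\pi\cdot z)$. External values have *height* $0$. The height of $C\,z$ is one more than the largest height of an argument, and is $1$ if there are no arguments. Permutations preserve height.

Binding functions are equivariant by structural induction, since the operations in their equations commute with permutations. For a clause of $C$, let $B(z)$ be the union, or concatenation, of the atoms given by its binders, and let $D(z)$ be the tuple of its bodies. Both $B$ and $D$ are then equivariant.

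## 5. Free Atoms and Alpha-Equivalence of Raw Terms

In [11] each declared type $\mathit{ty}$ comes with a function $\mathit{fa}_{\mathit{ty}}$ and a relation $\approx_{\mathit{ty}}$. Each binding function comes with variants $\mathit{fa}_{\mathit{bn}}$ and $\approx_{\mathit{bn}}$ that ignore the selected atoms. To treat these alike, we call a type itself, and every binding function on it, a *view* of that type. For an external type, $\mathit{fa}$ is $\mathit{supp}$ and $\approx$ is equality.

In each view, a constructor $C$ has a finite list of *items*. An item contributes free atoms to $C\,z$, and a premise for relating $C\,z$ to $C\,z'$. There are two kinds:

| item | free atoms | premise |
|---|---|---|
| $(i,w)$, with $w$ a view of the type of $z_i$ | $\mathit{fa}_w\,z_i$ | $z_i\approx_w z_i'$ |
| a binding clause of mode $m$ | $\mathit{fa}\,D(z)-B(z)$ | $(B(z),D(z))\approx_m^{R,\mathit{fa}}(B(z'),D(z'))$ |

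In the second row, $R$ relates the bodies componentwise by the relations of their types, and $\mathit{fa}$ takes the union of their free atoms.

In the view $\mathit{ty}$, the items of $C$ are

- its binding clauses,
- $(i,\mathit{bn})$ for each non-recursive deep binder $\mathit{bn}(z_i)$, and
- $(i,\text{type of }z_i)$ for each argument $z_i$ that occurs in no clause.

In a view $\mathit{bn}$ the items are the same, except at the selected arguments. The item of a selected atom is deleted, and the item of an argument under a call $\mathit{bn}'(z_i)$ becomes $(i,\mathit{bn}')$.

For a view $v$, the set $\mathit{fa}_v(C\,z)$ is defined by recursion as the union of the contributions of the items. The relations $\approx_v$ are defined inductively, with one rule per constructor. All we use is the resulting equivalence

$$C\,z\approx_v C'z' \iff C=C' \text{ and the premises of all items of } C \text{ in view } v \text{ hold.} \tag{5.1}$$

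In the running example, $\mathit{Let}$ has two items, which give

$$\mathit{fa}_{\mathit{trm}}(\mathit{Let}\;\mathit{as}\;t)=(\mathit{fa}_{\mathit{trm}}\,t-\mathit{bn}\;\mathit{as})\cup\mathit{fa}_{\mathit{bn}}\,\mathit{as}$$

and the rule

$$\frac{(\mathit{bn}\;\mathit{as},\,t)\approx_{\mathit{list}}^{\approx_{\mathit{trm}},\,\mathit{fa}_{\mathit{trm}}}(\mathit{bn}\;\mathit{as}',\,t')\qquad \mathit{as}\approx_{\mathit{bn}}\mathit{as}'}{\mathit{Let}\;\mathit{as}\;t\;\approx_{\mathit{trm}}\;\mathit{Let}\;\mathit{as}'\;t'}.$$

**Remark 5.1.** These are the definitions of [11, Section 5], with one correction. As printed there, a view $\mathit{bn}$ disregards the binding clauses of $C$ and has the item $(i,\text{type of }z_i)$ for every unselected argument. This makes no difference when $C$ has no clauses. But example (4.4) of [11] has a constructor $\mathit{ACons}'\,x\,y\,t\,\mathit{as}$ that binds $y$ in $t$, while $\mathit{bn}$ selects $x$ and $\mathit{as}$. Put

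$$u_y=\mathit{ACons}'\;x\;y\;(\mathit{Var}\;y)\;\mathit{ANil}'.$$

For $y\neq y'$ we have $u_y\approx_{\mathit{assn}}u_{y'}$, whereas the printed rule for $\approx_{\mathit{bn}}$ demands $y=y'$. So $\mathit{Let}$ would not respect alpha-equivalence. Keeping the clauses repairs this. We believe it is what was intended and implemented, and claim no novelty for it. Theorem 6.1 below covers both versions.

## 6. Deriving the Reasoning Infrastructure

We can prove the main theorem at once. It contains Lemmas 6.1 and 6.2 and Theorem 6.3 of [11], given the equivariance of binding functions noted in Section 4.

**Theorem 6.1** (Support Equals Free Atoms). *Take any specification, not necessarily satisfying (R1)–(R3), and any finite lists of items. For every view $v$, the relation $\approx_v$ is an equivariant equivalence relation. The function $\mathit{fa}_v$ is equivariant, has finite values and is constant on classes. The $\approx_v$-class of every term $t$ satisfies*

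$$\mathit{supp}\,[t]=\mathit{fa}_v\,t .$$

*Proof.* We show by induction on $n$ that, for all views $v$, the restriction of $(\approx_v,\mathit{fa}_v)$ to height at most $n$ has a code $f_v$. For external types the identity is a code. There are no raw terms of height $0$.

Assume the claim for $n$. Fix a view $v$ and a constructor $C$ of its type, and let $z$ range over the argument tuples whose components have height at most $n$. The premise and the free atoms of each item have a code $h$:

- For an item $(i,w)$, take $h\,z=f_w\,z_i$.
- For a binding clause, the codes of the body types, applied componentwise, form a code for $(R,\mathit{fa})$ by (2.1). Let $g$ be the code obtained from it by Lemma 3.4, and take $h\,z=g(B(z),D(z))$. The height restriction does no harm, as the premise consults $R$ only at $\pi\cdot D(z)$ and $D(z')$.

If $h_1,\dots,h_k$ are the codes of the items, define

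$$f'_v(C\,z)=(C,\;h_1\,z,\;\dots,\;h_k\,z).$$

This function is equivariant. By (5.1), two terms have the same image exactly when they are related by $\approx_v$. By (2.1), the support of the image is the union of the contributions of the items, which is the finite set $\mathit{fa}_v(C\,z)$. So $f'_v$ is a code for height at most $n+1$.

Each assertion of the theorem concerns at most three terms and their permuted copies. In particular, $(a\;b)\cdot[t]=[t]$ just says $(a\;b)\cdot t\approx_v t$. The assertions therefore follow from Lemma 3.3, with $n$ large enough. ∎

From now on we assume (R1)–(R3) and use the items of Section 5. The symbol $\approx$ without subscript denotes the relation of the appropriate type. To lift the constructors, and later to rename binders, we need two facts about binding functions. They correspond to (6.3) and Lemma 7.1 in [11].

**Lemma 6.2.** *Let $\mathit{bn}$ be a binding function and $l$ a raw term of its argument type.*

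- *(i) If $l\approx l'$, then $\mathit{bn}\;l=\mathit{bn}\;l'$ and $l\approx_{\mathit{bn}}l'$.*
- *(ii) For every $\pi$ there is an $l'$ of the same height as $l$ with $\mathit{bn}\;l'=\pi\cdot\mathit{bn}\;l$ and $l\approx_{\mathit{bn}}l'$.*

*Proof.* We use induction on $l=C\,z$, for all binding functions at once. By (R3), a selected argument occurs in no item except its own. All other items are common to the view $\mathit{bn}$ and the view of the type.

For (i), we have $l'=C\,z'$ by (5.1). The selected atoms of $z$ and $z'$ are equal. For an argument under a call $\mathit{bn}'$ we have $z_i\approx z_i'$, hence $\mathit{bn}'z_i=\mathit{bn}'z_i'$ and $z_i\approx_{\mathit{bn}'}z_i'$ by induction. So the right-hand sides for $\mathit{bn}$ agree, and all premises for $\approx_{\mathit{bn}}$ hold.

For (ii), apply $\pi$ to the selected atoms, and replace the other selected arguments by the terms given by induction. This applies $\pi$ to the right-hand side and satisfies the premises of the items $(i,\mathit{bn}')$. The arguments of the common items are unchanged, so their premises hold by reflexivity, with the identity permutation for clauses. ∎

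**Corollary 6.3.** *Under (R1)–(R3) and with the items of Section 5, if $z_i\approx z'_i$ for all $i$, then $C\,z\approx C\,z'$.*

*Proof.* The premises of the items $(i,w)$ hold by assumption or by Lemma 6.2(i). For a clause, the same lemma gives $B(z)=B(z')$, and Theorem 6.1 gives $\mathit{fa}\,D(z)=\mathit{fa}\,D(z')$. So the identity permutation satisfies Definition 3.1. ∎

We may therefore define $C^\alpha[z_1]\dots[z_r]=[C\,z_1\dots z_r]$, identifying external values with their classes. These constructors are equivariant. By Theorem 6.1 and Lemma 6.2(i), also $\mathit{fa}_{\mathit{ty}}$, $\mathit{bn}$, $\mathit{fa}_{\mathit{bn}}$ and $\approx_{\mathit{bn}}$ are well defined on classes, and they keep their defining equations. Case analysis and ordinary structural induction hold because every class has a raw representative.

Read on classes, (5.1) says that distinct constructors give distinct terms, and states when two terms with the same constructor are equal. There $R$ becomes equality and $\mathit{fa}$ becomes $\mathit{supp}$. The premise of a clause thus turns into an equation $[B]_m.D=[B']_m.D'$ between abstractions. This is the *quasi-injectivity* of [11].

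## 7. Strong Induction

A strong induction principle lets the user assume that the binders of a term are fresh for a given context. It is enough to rename the outermost binders of a raw term without changing heights. Some care is needed, because clauses may share binders, and an atom bound by one clause may be free in the bodies of another. We therefore choose one new name for each bound atom, and let each clause use only the swappings for its own binders.

**Lemma 7.1.** *For every raw term $C\,z$ and every finite set $A$ of atoms there is a $z'$ such that $C\,z\approx C\,z'$, each $z_i'$ has the height of $z_i$, and $B(z')$ is disjoint from $A$ for every clause of $C$.*

*Proof.* Let $W$ be the finite set of atoms that occur in $B(z)$ for some clause. Choose distinct atoms $a^+$, for $a\in W$, that lie outside $W$, outside $A$, and outside $\mathit{fa}\,D(z)$ for every clause. For $U\subseteq W$, let $\pi_U$ be the product of the disjoint swappings $(a\;a^+)$ with $a\in U$. Define $z_i'$ to be

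- $\pi_{B(z)}\cdot z_i$, if $z_i$ is a body of a clause with binders $B(z)$;
- $\pi_W\cdot z_i$, if $z_i$ is a shallow binder and not a body;
- the term given by Lemma 6.2(ii) for $\mathit{bn}$, $z_i$ and $\pi_W$, if $\mathit{bn}(z_i)$ is a deep binder and $z_i$ is not a body;
- $z_i$ otherwise.

This is unambiguous by (R1) and (R2), and it preserves heights.

Fix a clause, and write $B=B(z)$ and $D=D(z)$. If the argument of one of its binders is a body, then by (R1) it is a body of this clause and has been permuted by $\pi_B$. The atoms of its other binders have been permuted by $\pi_W$, which agrees with $\pi_B$ on $B$. Hence

$$(B(z'),D(z'))=\pi_B\cdot(B,D).$$

In particular $B(z')$ consists of new atoms and avoids $A$. The permutation $\pi_B$ moves only atoms of $B$ and new atoms, so it lies in $\mathit{Fix}\,(\mathit{fa}\,D-B)$. It therefore satisfies Definition 3.1: condition (i) holds because $\mathit{fa}$ is equivariant, and (iii) because $R$ is reflexive.

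By (R1), the argument of a non-recursive deep binder is not a body of any clause, so the premise of its item holds by Lemma 6.2(ii). The arguments of the remaining items are unchanged. Thus $C\,z\approx C\,z'$ by (5.1). ∎

Read on classes, with $A=\mathit{supp}\;c$, this is the strong cases lemma of [11]: every alpha-equated term can be written as $C^\alpha x$ with all binders fresh for $c$.

**Theorem 7.2** (Strong Induction). *Take a specification satisfying (R1)–(R3), with the items of Section 5. For each declared type let $P\;c\;y$ be a property of finitely supported contexts $c$ and alpha-equated terms $y$. Suppose that, for all $C$, $x$ and $c$, the statement $P\;c\;(C^\alpha x)$ follows from these two assumptions:*

- *the atoms of $B(x)$ are fresh for $c$, for every clause of $C$;*
- *$P\;d\;x_i$ holds for all contexts $d$ and all recursive arguments $x_i$.*

*Then $P\;c\;y$ holds for all $c$ and $y$.*

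*Proof.* We prove $\forall c.\;P\;c\;[t]$ by induction on the height of the raw term $t=C\,z$. Given $c$, apply Lemma 7.1 with $A=\mathit{supp}\;c$. Then $[t]=C^\alpha[z'_1]\dots[z'_r]$, and the binders are fresh for $c$. The recursive arguments $z_i'$ have smaller height than $t$, so the induction hypothesis supplies the second assumption. ∎

## 8. Related Work

The specifications, the definitions of free atoms and alpha-equivalence, and the results re-proved here are due to Urban and Kaliszyk [11]. Their route to the support equation passes through at least eight inductions and through the lifting of constructors. The maintained implementation [12] likewise has separate proof procedures for reflexivity, symmetry, transitivity and respectfulness. In our proof, equivalence, equivariance, invariance of free atoms, finite support and the support equation all follow from the existence of a code.

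Several smaller ideas come from [11]. The first component of our code plays the part of their auxiliary function on abstractions, a device they attribute to Pitts. For Theorem 3.5 taken alone the saving is accordingly modest. The gain is that Lemma 3.4 applies to any coded $R$ and $\mathit{fa}$, and can be iterated. Lemma 6.2(ii) is their operation of permuting only the selected atoms. Deriving strong induction from a strong cases lemma and a measure is their simplification of Urban's earlier argument [10]. Since we argue on raw terms, neither that operation nor the measure has to be lifted. We also give the renaming for arbitrary constructors, where [11] explains it on examples.

Interpreting syntax by nested abstractions goes back to Gabbay and Pitts [6]. For single binders, they identify terms modulo alpha-equivalence with an inductively defined set built from atom-abstractions. Pitts [8] develops this for nominal signatures. Orbits under the permutations fixing a finite set appear in the work of Gabbay [5], and as hulls in [8]. Abstraction by elements of an arbitrary nominal set is studied by Clouston [4] and in [8]. These are the closest precursors of Lemma 3.4, and we do not claim that representing abstractions by orbits is new. What we add is the use of codes as a single induction hypothesis for the relations of [11]. It covers all three modes and deep binders, and it does not require knowing beforehand that these relations are equivalences.

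Gheri and Popescu [7] formalise a general theory of single binders. They too first prove that alpha-equivalence is an equivalence compatible with the operations, and then pass to the quotient. Blanchette et al. [1] describe binders by functors, and van Brügge et al. [2] implement this approach. It reaches nested and infinitely branching syntax, which we do not treat. Copello et al. [3] derive alpha-induction principles for a generic universe of syntaxes in type theory. All of these work with their own definitions of alpha-equivalence. We know of no earlier proof of the theorems of [11] along the lines given here.

## 9. Conclusion

For the specifications of Urban and Kaliszyk, alpha-equivalence is equality of codes at each height, and the support of a code is the set of free atoms. This gives their two support theorems from one lemma and one main induction. It also shows where their restrictions are needed. The support equation uses only that binders are computed equivariantly. The restrictions, and the correction of Remark 5.1, enter when constructors are lifted and binders are renamed.

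We have not carried out these proofs in Isabelle/HOL. The codomain of our codes grows with the height, which simple types do not allow directly. By Lemma 3.3, however, whenever a code exists, the map to equivalence classes is one too. A formalisation could therefore use the class map at every stage. Whether this also shortens the automation behind Nominal Isabelle remains to be tried.
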